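# Accelerated Two-Step Splitting for Vertical Linear Complementarity Problems and Nearly Reversible Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A two-step splitting method with momentum is constructed for vertical linear complementarity problems whose row-representative matrices are $H_+$-matrices. No ordering of the system matrices is assumed. Up to logarithmic factors, the method needs $(1+E)\sigma^{-1/2}$ sweeps. Here $1-\sigma$ bounds the convergence factor of a linear two-step iteration for a symmetric reference matrix, and $E$ measures how far the system matrices deviate from that matrix. For upwind discretisations of discounted stopping problems with fixed uniformly elliptic scalar diffusion and bounded controlled drift, this gives order $h^{-1/2}$ sweeps, up to logarithms. For Bellman optimality equations with horizon $H$ whose transition probabilities are within relative distance $\beta$ of a given reversible chain, it gives order $\sqrt H+\beta H$, up to logarithms. The latter order is shown to be optimal among local methods.

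**Keywords:** vertical linear complementarity problem; two-step splitting; acceleration; Bellman equation

## 1. Introduction

Given $A_p=(a^{(p)}_{ij})\in\mathbb R^{n\times n}$ and $q_p\in\mathbb R^n$, the vertical linear complementarity problem (VLCP) [1] asks for $z\in\mathbb R^n$ such that

$$w_p=A_pz+q_p\quad(p=1,\dots,\ell),\qquad \min\{z,w_1,\dots,w_\ell\}=0,\tag{1}$$

with the minimum taken componentwise. It includes the Bellman equations of discounted control and optimal stopping. A row-representative matrix is formed by taking, for each $i$, the $i$th row of one of the $A_p$. Throughout, all row-representative matrices are assumed to be $H_+$-matrices. Then (1) has a unique solution $z^*$; see [2,3].

Modulus-based splitting methods for (1) were introduced by Mezzadri [3], and projected ones were studied in [4]. Song, Zheng, Lu and Vong [5] combined a forward and a backward modulus-based sweep. They proved convergence under entrywise ordering conditions on the splittings, observed typical savings of 20–30%, and left the analysis of the relaxation parameter open.

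For symmetric linear systems, two sweeps can give much more than a constant factor. On the model problem with mesh size $h$, symmetric SOR with Chebyshev acceleration reduces the number of sweeps from order $h^{-2}$ to order $h^{-1/2}$ [6,7]. We ask whether such a gain is possible for the VLCP. The difficulty is that the active row-representative matrix changes during the iteration, and is generally nonsymmetric even if every $A_p$ is symmetric. Thus neither the spectral argument nor the usual convex energy is available.

The closest results known to us do not overcome this difficulty. Li, Sun and Toh [8] accelerate symmetric Gauss–Seidel for convex quadratic programs with one nonsmooth block. Chen, Peng and Wang [9] solve Laplacian obstacle problems in nearly linear time. Both works concern minimisation with a single symmetric matrix. The safeguarded extrapolation in [10] treats $\ell=1$, and its global contraction bound is that of the underlying sweep. For Bellman equations, Goyal and Grand-Clément [11] obtain a square-root dependence on the horizon for evaluating a fixed reversible policy, and show that first-order methods cannot be accelerated in general. Akian, Gaubert, Qu and Saadi [12] accelerate affine problems under spectral conditions and use them inside policy iteration.

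In this work, we prove global accelerated rates for the nonlinear problem (1). The method is constructed in Section 2, and the general bound, Theorem 9, is proved in Section 3. Section 4 contains three applications.

- Nearly reversible Bellman optimality equations need order $\sqrt H+\beta H$ sweeps, up to logarithms, and no local method has a better order (Theorems 12 and 13).
- Discounted elliptic problems with fixed scalar diffusion and bounded controlled drift need $O(h^{-1/2}\log(1/h)\log(1/\varepsilon))$ sweeps (Theorem 15).
- For the symmetric test matrices of [5], the new convergence factor is at most $1-\frac29\sqrt h$ for all $q_1,q_2$. In the worst case, the two-step SOR method of [5] has factor at least $1-2\pi^2h^2$, whatever its parameters (Proposition 17).

Section 5 discusses the limits of these results.

We use the following notation. Let $e=(1,\dots,1)^T$. The diagonal and strictly lower triangular parts of $A$ are $D_A$ and $-L_A$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. A Z-matrix has nonpositive off-diagonal entries, and it is a nonsingular M-matrix if it has a nonnegative inverse. An $H_+$-matrix has a positive diagonal, and its comparison matrix is a nonsingular M-matrix. The order $\le$ is entrywise, and $\preceq$ is the semidefinite order. For a symmetric positive definite $S$ and a vector $v>0$, put $\|x\|_S^2=x^TSx$ and $\|x\|_v=\max_i|x_i|/v_i$. The spectral condition number is $\operatorname{cond}(S)$.

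## 2. New Method

A *reference matrix* is a symmetric positive definite Z-matrix $S=(s_{ij})$ with $Se\ge0$, such that $s_{ij}\neq0$ whenever some $a^{(p)}_{ij}\ne0$. Such matrices always exist. Write

$$A_p=S+\Gamma_p+N_p,\qquad \Gamma_p=\operatorname{diag}\big((A_p-S)e\big)=\operatorname{diag}(\gamma_{p,i}),\tag{2}$$

so that $N_pe=0$. We call the system matrices *subordinate* to $S$ if

$$\varphi_{p,i}:=\sum_{j\ne i,\ s_{ij}\ne0}\frac{(a^{(p)}_{ij}-s_{ij})^2}{|s_{ij}|}\le\gamma_{p,i}\qquad\text{for all }p,i.\tag{3}$$

Only $S$ will be split. Choose a nonsingular lower triangular matrix $F$ and $\sigma\in(0,1]$ with

$$\|I-F^{-1}S\|_S^2\le1-\sigma.\tag{4}$$

The left-hand side is the spectral radius of $(I-F^{-T}S)(I-F^{-1}S)$, the matrix of the linear two-step iteration for $S$. By Lemma 5 below, (4) forces $F$ to have a positive diagonal, and $F=D_S-L_S$ satisfies (4) for some $\sigma$.

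**Method 1.** *Accelerated two-step method for subordinate matrices.*

*Let $\delta=\sqrt\sigma/2$. Put $F_t=F$ for even $t$ and $F_t=F^T$ for odd $t$. Given $z^{(0)}\ge0$, set $u_{-1}=u_0=z^{(0)}$. For $t=0,1,\dots$, let $x_t=(u_t+u_{t-1})/2$ and find $y_t$ such that*

$$\min\Big\{y_t,\ \min_p\,(g_t+\Gamma_py_t+N_px_t+q_p)\Big\}=0,\tag{5}$$

*where*

$$g_t=\delta F_t(y_t-u_t)+Su_t-\frac{1-\delta}{2}(F+F^T)(u_t-u_{t-1}).\tag{6}$$

*Then set*

$$u_{t+1}=\frac{(1-\delta)u_{t-1}+2\delta y_t}{1+\delta}.\tag{7}$$

*The $k$th iterate is $z^{(k)}=x_{2k}$.*

Problem (5) is a VLCP with the triangular matrices $\delta F_t+\Gamma_p$. It is solved by one forward or backward substitution, which we call a *sweep*. When row $i$ is reached, its $p$th expression has the form $(\delta F_{ii}+\gamma_{p,i})(y_t)_i+\xi_p$ with $\xi_p$ known. Hence

$$(y_t)_i=\max\Big\{0,\ \max_p\frac{-\xi_p}{\delta F_{ii}+\gamma_{p,i}}\Big\}.$$

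Each sweep also uses one product with each $A_p$ and a bounded number of products with $S$, $F$ and $F^T$. All iterates are nonnegative.

The three parts of (2) are treated differently. The momentum acts through $S$, the diagonal part $\Gamma_p$ is implicit, and the nonsymmetric part $N_p$ is evaluated at the midpoint $x_t$.

If (3) fails, it can be restored by a diagonal shift. Choose

$$\Lambda=\operatorname{diag}(\lambda_i)\ge0,\qquad\lambda_i\ge\varphi_{p,i}-\gamma_{p,i}\quad\text{for all }p,i.\tag{8}$$

Then the matrices $A_p+\Lambda$ are subordinate to $S$.

**Method 2.** *Restarted method for general matrices.*

*Fix an integer $K\ge1$ and $Z^{(0)}\ge0$. For $j=0,1,\dots$, apply Method 1, starting from $Z^{(j)}$, to the VLCP with matrices $A_p+\Lambda$ and vectors $q_p-\Lambda Z^{(j)}$. Let $Z^{(j+1)}$ be its $K$th iterate.*

Three-term recurrences of this kind go back to Golub and Varga [13] and Polyak [14]. Iterating on a shift that restores coercivity is a classical device for variational inequalities [15].

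## 3. Convergence Analysis

The first three lemmas are standard. We include their short proofs.

**Lemma 3.** *There is $v>0$ such that $\langle A_p\rangle v>0$ for all $p$.*

**Proof.** Choose a row-representative matrix $R$ maximising $e^T\langle R\rangle^{-1}e$, and put $v=\langle R\rangle^{-1}e>0$. Suppose that $(\langle A_p\rangle v)_i<1$. Replace row $i$ of $R$ by row $i$ of $A_p$ to obtain $R'$. Then

$$\langle R'\rangle^{-1}e-v=\langle R'\rangle^{-1}(e-\langle R'\rangle v)$$

is nonnegative and nonzero, contradicting the choice of $R$. □

**Lemma 4.** *Let $\min\{y,w_1,\dots,w_\ell\}=\min\{y',w'_1,\dots,w'_\ell\}=0$. For each $i$ there is $p$ such that $(y-y')_i(w_p-w'_p)_i\le0$.*

**Proof.** If $y_i>y'_i$, then $y_i>0$, so $(w_p)_i=0\le(w'_p)_i$ for some $p$. The case $y_i<y'_i$ is symmetric, and the case of equality is trivial. □

**Lemma 5.** *Let $S$ be symmetric positive definite, $F$ nonsingular, and $Q=F+F^T-S$. For $f\in\mathbb R^n$ and $w=S^{-1}Ff$,*

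$$\|w\|_S^2-\|(I-F^{-1}S)w\|_S^2=f^TQf.\tag{9}$$

*Moreover, for $\sigma\in(0,1]$, each of the following is equivalent to (4):*

*(i) $\sigma F^TS^{-1}F\preceq Q$;*

*(ii) $\sigma FS^{-1}F^T\preceq Q$;*

*(iii) $Q\succ0$ and $\sigma FQ^{-1}F^T\preceq S$.*

**Proof.** Since $(I-F^{-1}S)w=w-f$, the left-hand side of (9) equals $2f^TFf-f^TSf$. This proves (9), and hence the equivalence of (4) and (i). The matrix $I-F^{-T}S$ is the $S$-adjoint of $I-F^{-1}S$ and has the same norm, which gives (ii). Inverting both sides of (i) gives (iii), and conversely. □

The next inequality is the key to the analysis. It replaces the monotonicity of a subdifferential, which would be used for a convex program. It holds however the active matrices are mixed among the rows.

**Lemma 6.** *Assume (3), and let $x,y,g\in\mathbb R^n$ satisfy*

$$\min\Big\{y,\ \min_p\,(g+\Gamma_py+N_px+q_p)\Big\}=0.$$

*Then*

$$(y-z^*)^T(g-Sz^*)\le\tfrac12\|x-z^*\|_S^2.\tag{10}$$

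**Proof.** Put $\hat x=x-z^*$, $\hat y=y-z^*$, $\hat g=g-Sz^*$ and

$$\mathcal D_i=\sum_{j\ne i}|s_{ij}|(\hat x_j-\hat x_i)^2.$$

Since $N_pe=0$, the Cauchy–Schwarz inequality and (3) give

$$|(N_p\hat x)_i|=\Big|\sum_{j\ne i}(a^{(p)}_{ij}-s_{ij})(\hat x_j-\hat x_i)\Big|\le\sqrt{\gamma_{p,i}\mathcal D_i}.$$

By (2) and Lemma 4, for each $i$ there is $p$ with $\hat y_i(\hat g+\Gamma_p\hat y+N_p\hat x)_i\le0$. Therefore

$$\hat y_i\hat g_i\le-\gamma_{p,i}\hat y_i^2+|\hat y_i|\sqrt{\gamma_{p,i}\mathcal D_i}\le\tfrac14\mathcal D_i.$$

The last bound does not depend on $p$. Since $S$ is a symmetric Z-matrix and $Se\ge0$,

$$\|\hat x\|_S^2=\sum_i(Se)_i\hat x_i^2+\tfrac12\sum_i\mathcal D_i\ge\tfrac12\sum_i\mathcal D_i.$$

Summing over $i$ proves (10). □

We first treat subordinate matrices.

**Theorem 7.** *Assume (3) and (4). For all $q_1,\dots,q_\ell$ and all $z^{(0)}\ge0$, Method 1 satisfies*

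$$\|z^{(k)}-z^*\|_S\le\frac2{\sqrt3}\Big(1-\frac29\sqrt\sigma\Big)^k\|z^{(0)}-z^*\|_S.\tag{11}$$

**Proof.** Let $Q=F+F^T-S$, $\Delta_t=u_{t+1}-u_t$ and $\hat x_t=x_t-z^*$. As for a damped oscillator, we add a cross term to the energy:

$$V_t=\|\hat x_t\|_S^2+\delta\,\hat x_t^TF_{t-1}\Delta_{t-1}+\tfrac14\|\Delta_{t-1}\|_Q^2.$$

By Lemma 5(i) and (ii), $\|F_{t-1}\Delta_{t-1}\|_{S^{-1}}\le\sigma^{-1/2}\|\Delta_{t-1}\|_Q$. Since $\delta=\sqrt\sigma/2$,

$$V_t\ge\|\hat x_t\|_S^2-\tfrac12\|\hat x_t\|_S\|\Delta_{t-1}\|_Q+\tfrac14\|\Delta_{t-1}\|_Q^2\ge\tfrac34\|\hat x_t\|_S^2.\tag{12}$$

Fix $t$, and write $u=u_t-z^*$, $a=\Delta_t$, $b=\Delta_{t-1}$ and $\delta_\pm=1\pm\delta$. Equations (7) and (6) give

$$2\delta(y_t-z^*)=2\delta u+\delta_+a+\delta_-b,$$

$$g_t-Sz^*=Su+\frac{\delta_+}2F_ta-\frac{\delta_-}2F_t^Tb.$$

In the inner product of these two vectors, the terms containing both $a$ and $b$ cancel, because $b^TF_ta=a^TF_t^Tb$. Hence

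$$\begin{aligned}2\delta(y_t-z^*)^T(g_t-Sz^*)={}&2\delta\|u\|_S^2+\delta_+\Big(u^TSa+\delta u^TF_ta+\frac{\delta_+}2a^TF_ta\Big)\\&-\delta_-\Big(-u^TSb+\delta u^TF_t^Tb+\frac{\delta_-}2b^TF_tb\Big).\end{aligned}$$

The sweeps alternate, so $F_{t-1}=F_t^T$. Using $\hat x_{t+1}=u+a/2$, $\hat x_t=u-b/2$ and $S+Q=F_t+F_t^T$, we obtain

$$V_{t+1}=\|u\|_S^2+u^TSa+\delta u^TF_ta+\frac{\delta_+}2a^TF_ta,$$

$$V_t=\|u\|_S^2-u^TSb+\delta u^TF_t^Tb+\frac{\delta_-}2b^TF_tb.$$

Comparing the last three formulas yields the identity

$$(1+\delta)V_{t+1}-(1-\delta)V_t=2\delta(y_t-z^*)^T(g_t-Sz^*).$$

By Lemma 6 and (12), its right-hand side is at most $\delta\|\hat x_t\|_S^2\le\frac43\delta V_t$. As $\delta\le\frac12$,

$$V_{t+1}\le\frac{1+\delta/3}{1+\delta}V_t\le\Big(1-\frac{4\delta}9\Big)V_t=\Big(1-\frac29\sqrt\sigma\Big)V_t.$$

Finally, $V_0=\|z^{(0)}-z^*\|_S^2$. Applying (12) at $t=2k$ proves (11). □

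For the AOR splittings, the ordering conditions of [5] are ensured by $\langle A_1\rangle\ge\langle A_2\rangle$; see Remark 7 there. For Z-matrices with a symmetric smallest member, this ordering implies (3) after scaling.

**Corollary 8.** *Let the $A_p$ be Z-matrices with $A_p\ge A_\ell$, and let $A_\ell$ be symmetric. Suppose that (4) holds with $S=A_\ell$. Then Method 1, applied after a diagonal scaling, satisfies (11). No scaling is needed if $A_\ell e\ge0$.*

**Proof.** The matrix $A_\ell$ is a symmetric nonsingular M-matrix, so it is positive definite. Let $T=\operatorname{diag}(A_\ell^{-1}e)$. Replacing $A_p,F,q_p,z$ by $TA_pT,TFT,Tq_p,T^{-1}z$ preserves the hypotheses and the energy norm. We may therefore assume that $A_\ell e\ge0$.

For $j\ne i$ we have $0\le a^{(p)}_{ij}-s_{ij}\le|s_{ij}|$. Thus $S$ is a reference matrix and

$$\varphi_{p,i}\le\sum_{j\ne i}(a^{(p)}_{ij}-s_{ij})\le\gamma_{p,i}.$$

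Theorem 7 applies. □

The main theorem requires no ordering, symmetry or sign pattern of the $A_p$.

**Theorem 9.** *Let all row-representative matrices be $H_+$-matrices. Let $S$ be any reference matrix, let $F,\sigma$ satisfy (4), and let $\Lambda$ satisfy (8). Take $v$ as in Lemma 3 and $E\ge0$ such that*

$$\Lambda v\le E\,\langle A_p\rangle v\qquad(p=1,\dots,\ell).\tag{13}$$

*Put*

$$\kappa=\sqrt{n\operatorname{cond}(S)}\ \frac{\max_iv_i}{\min_iv_i},\qquad K=\Big\lceil\frac9{2\sqrt\sigma}\ln\big(5\kappa(1+E)\big)\Big\rceil.$$

*Then, for all $q_1,\dots,q_\ell$ and all $Z^{(0)}\ge0$, Method 2 satisfies*

$$\|Z^{(j+1)}-z^*\|_v\le\Big(1-\frac1{2(1+E)}\Big)\|Z^{(j)}-z^*\|_v.$$

*In particular, the error is reduced by a factor $\varepsilon\in(0,\frac12]$ within*

$$O\Big(\frac{1+E}{\sqrt\sigma}\,\log\big(5\kappa(1+E)\big)\log\frac1\varepsilon\Big)$$

*sweeps, where the implied constant is absolute.*

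**Proof.** Write $Z=Z^{(j)}$. The row-representative matrices of the $A_p+\Lambda$ are $H_+$-matrices. Hence the shifted problem in Method 2 has a unique solution $\tilde z$. We claim that

$$\|\tilde z-z^*\|_v\le\frac E{1+E}\|Z-z^*\|_v.\tag{14}$$

Suppose that $f=\tilde z-z^*\ne0$, and choose $i$ with $|f_i|=v_i\|f\|_v$. By Lemma 4, there is $p$ such that

$$\operatorname{sgn}(f_i)\big((A_p+\Lambda)f-\Lambda(Z-z^*)\big)_i\le0.$$

The choice of $i$ gives $\operatorname{sgn}(f_i)(A_pf)_i\ge(\langle A_p\rangle v)_i\|f\|_v$. Therefore

$$\big((\langle A_p\rangle v)_i+\lambda_iv_i\big)\|f\|_v\le\lambda_iv_i\|Z-z^*\|_v,$$

and (14) follows from (13). In particular, $\|Z-\tilde z\|_v\le2\|Z-z^*\|_v$.

For every $x$,

$$\sqrt{\lambda_{\min}(S)}\,\min_iv_i\,\|x\|_v\le\|x\|_S\le\sqrt{n\lambda_{\max}(S)}\,\max_iv_i\,\|x\|_v.$$

Theorem 7, applied to the shifted problem, now gives

$$\|Z^{(j+1)}-\tilde z\|_v\le\frac{4\kappa}{\sqrt3}\exp\Big(-\frac29K\sqrt\sigma\Big)\|Z-z^*\|_v\le\frac{\|Z-z^*\|_v}{2(1+E)}.$$

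Adding (14) proves the contraction estimate. Each restart takes $2K$ sweeps, and $\lceil2(1+E)\ln(1/\varepsilon)\rceil$ restarts suffice. □

**Remark 10.** The quantity $\varphi_{p,i}$ is quadratic in the deviation from $S$. Thus a relative perturbation of size $\beta$ that preserves row sums costs a relative shift of only $\beta^2$. An estimate based on a common comparison matrix would lose a term of order $\beta$. The applications below depend on this difference.

**Remark 11.** Taking $g=Sy$ in Lemma 6 gives $\|y-z^*\|_S\le2^{-1/2}\|x-z^*\|_S$. In this case, $y$ minimises $\frac12y^TSy$ plus a separable convex piecewise quadratic function over $y\ge0$. Under (3), the VLCP therefore reduces to $O(\log(1/\varepsilon))$ exactly solved symmetric convex problems, independently of its size and conditioning.

## 4. Examples and Lower Bounds

In this section, $E$ and $\sigma$ are evaluated for two classes of problems. All counts are proved bounds; no numerical experiments are reported.

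### 4.1. Nearly Reversible Bellman Equations

Let $H\ge2$ and $\vartheta=1-1/H$. Let $P_p\ge0$ satisfy $P_pe\le e$, and let $r_p$ be reward vectors. The equation

$$z=\max\Big\{0,\ \max_p\,(r_p+\vartheta P_pz)\Big\}\tag{15}$$

is the VLCP with $A_p=I-\vartheta P_p$ and $q_p=-r_p$. For nonnegative rewards, it is the usual optimality equation of a discounted Markov decision process. Value iteration needs order $H\log(1/\varepsilon)$ steps in the worst case.

Suppose that we are given a stochastic matrix $P$, reversible with respect to a probability vector $\pi>0$, and a number $\beta\in[0,1]$ such that

$$\sum_j\frac{\big((P_p)_{ij}-P_{ij}\big)^2}{P_{ij}}\le\beta^2+1-(P_pe)_i\qquad\text{for all }p,i.\tag{16}$$

Here $(P_p)_{ij}$ must vanish whenever $P_{ij}=0$, and such terms are omitted. Condition (16) holds if $|P_p-P|\le\beta P$. It holds with $\beta=0$ if $P_p\le P$. The individual policies need not be reversible.

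**Theorem 12.** *Assume (16), and let $\varepsilon\in(0,\frac12]$. After a row scaling, Method 2 with a diagonal $F$ and $Z^{(0)}=0$ finds $z$ with $\|z-z^*\|_\infty\le\varepsilon\|z^*\|_\infty$ within*

$$O\Big((\sqrt H+\beta H)\,\log\frac H{\min_i\pi_i}\,\log\frac1\varepsilon\Big)$$

*sweeps.*

**Proof.** Let $\Pi=\operatorname{diag}(\pi)$, and scale the rows so that $A_p=\Pi(I-\vartheta P_p)$ and $q_p=-\Pi r_p$. Take

$$S=\Pi\big((1+\beta^2)I-\vartheta P\big),\qquad F=(1+\beta^2)\Pi,\qquad\Lambda=2\beta^2\Pi.$$

By reversibility, $S$ is symmetric. Also $Se=(H^{-1}+\beta^2)\pi>0$, so $S$ is a reference matrix. We have

$$\gamma_{p,i}=\pi_i\big[\vartheta(1-(P_pe)_i)-\beta^2\big],\qquad\varphi_{p,i}\le\pi_i\vartheta\big[1-(P_pe)_i+\beta^2\big].$$

Thus (8) holds. Since $\langle A_p\rangle e\ge\pi/H$, condition (13) holds with $v=e$ and $E=2\beta^2H$.

The matrix $I-F^{-1}S=\vartheta P/(1+\beta^2)$ is $S$-self-adjoint and has norm $\vartheta/(1+\beta^2)$. Hence (4) holds with $\sigma=(H^{-1}+\beta^2)/2$, and

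$$\frac{1+E}{\sqrt\sigma}\le2\sqrt2\,H\sqrt{H^{-1}+\beta^2}\le2\sqrt2\,(\sqrt H+\beta H).$$

Finally, $n\le1/\min_i\pi_i$ and $\operatorname{cond}(S)\le3H/\min_i\pi_i$. Theorem 9 completes the proof. □

Call an algorithm *$t$-local* if its output at each state depends only on the rewards within distance $t$ in the graph of $P$. It may depend arbitrarily on all the matrices. The method of Theorem 12 is $t$-local after $t$ sweeps, and $t$ red–black sweeps from zero are $2t$-local. The following path argument, of the type used in [11], shows that both terms in $\sqrt H+\beta H$ are needed.

**Theorem 13.** *Let $H\ge2$, $\beta\in[0,1]$, and let $t\ge0$ be an integer. There are symmetric stochastic matrices $P,P_1,P_2$ of order $2t+3$, with $|P_p-P|\le\beta P$, that have the following property. If a $t$-local algorithm for (15) achieves $\|z-z^*\|_\infty\le\varepsilon\|z^*\|_\infty$ for all rewards, then*

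$$t+1\ge\tfrac14(\sqrt H+\beta H)\ln(1/\varepsilon).$$

**Proof.** Consider the path $1,\dots,n$ with $n=2t+3$. Give the edge $\{i,i+1\}$ the weight $\frac12$ in $P$ and $\frac12(1+(-1)^{i+p}\beta)$ in $P_p$. Add loops at the two ends to make the matrices stochastic. Then $|P_p-P|\le\beta P$.

Define $\tau>0$ by $\vartheta(\cosh\tau+\beta\sinh\tau)=1$, and let $\zeta_i=\exp(-\tau(i-1))$. At an interior state, the two values $\vartheta(P_p\zeta)_i$ are

$$\vartheta(\cosh\tau\pm\beta\sinh\tau)\zeta_i,$$

and the larger one is $\zeta_i$. Take zero rewards at interior states and $(r_p)_i=\zeta_i-\vartheta(P_p\zeta)_i$ at the ends. Then $z^*=\zeta$ and $\|z^*\|_\infty=1$.

When all rewards vanish, the algorithm must return zero. The middle state has distance $t+1$ from both ends, so its output is also zero for the rewards just defined. Hence $\varepsilon\ge\exp(-\tau(t+1))$.

The definition of $\tau$ gives $\tau^2/2+\beta\tau\le1/(H-1)\le2/H$. Therefore

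$$1/\tau\ge\tfrac12\max\{\sqrt H,\beta H\}\ge\tfrac14(\sqrt H+\beta H),$$

which proves the claim. □

### 4.2. Elliptic Problems on Grids

A lexicographic sweep carries information across the whole grid, and this permits a second square root. Let $h=1/(m+1)$. Index the unknowns, in lexicographic order, by any nonempty subset of $h\mathbb Z^d\cap(0,1)^d$. Write the unscaled Dirichlet Laplacian on this set as $\mathcal L=2dI-J-J^T$, where $J$ is strictly lower triangular. Put

$$F=d(1+2h)I-J.\tag{17}$$

This is the SOR splitting of $\mathcal L$ with relaxation parameter $2/(1+2h)$. The next lemma is a form of the classical SSOR estimate [6,7].

**Lemma 14.** *If $\mu_0\mathcal L\preceq S\preceq\mathcal L$ with $\mu_0>0$, then (17) satisfies (4) with $\sigma=\mu_0h$.*

**Proof.** Each row and column of $J$ has at most $d$ entries equal to one, and the others are zero. Hence $JJ^T\preceq d^2I$. The matrix $R=dI-J$ therefore satisfies $R+R^T=\mathcal L$ and $RR^T\preceq d\mathcal L$. By eigenvalue interlacing with the full grid,

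$$\mathcal L\succeq4d\sin^2(\pi h/2)I\succeq4dh^2I.$$

It follows that

$$FF^T=4d^2h^2I+2dh\mathcal L+RR^T\preceq2d(1+h)\mathcal L.$$

Also $Q=F+F^T-S\succeq4dhI$. Thus $FQ^{-1}F^T\preceq h^{-1}\mathcal L\preceq(\mu_0h)^{-1}S$, and Lemma 5(iii) applies. □

Consider the control problem with stopping

$$\min\Big\{u,\ \min_p\big(-\nabla\!\cdot\!(\mu\nabla u)+b_p\cdot\nabla u+c_pu-f_p\big)\Big\}=0.$$

Its upwind discretisation, multiplied by $h^2$, has the matrices

$$(A_pz)_i=\sum_{j\sim i}\big(\mu_{ij}+hb^{(p)}_{ij}\big)(z_i-z_j)+h^2c_{p,i}z_i.\tag{18}$$

The sum runs over the $2d$ lattice neighbours, and $z_j=0$ outside the index set.

**Theorem 15.** *In (18), assume that*

$$0<\mu_0\le\mu_{ij}=\mu_{ji}\le1,\qquad0\le b^{(p)}_{ij}\le b_0,\qquad c_{p,i}\ge c_0>0.$$

*For all $q_1,\dots,q_\ell$, Method 2 with (17) reduces the maximum-norm error by a factor $\varepsilon\in(0,\frac12]$ within*

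$$O\big(h^{-1/2}\log(1/h)\log(1/\varepsilon)\big)$$

*sweeps. The implied constant depends only on $d,\mu_0,b_0,c_0$.*

**Proof.** Let $S$ be the matrix (18) with all $b^{(p)}_{ij}$ and $c_{p,i}$ replaced by zero. It is a reference matrix, and $\mu_0\mathcal L\preceq S\preceq\mathcal L$. Lemma 14 gives $\sigma=\mu_0h$.

We have $\gamma_{p,i}\ge0$ and $\varphi_{p,i}\le2db_0^2h^2/\mu_0$. Hence (8) holds with $\Lambda=(2db_0^2h^2/\mu_0)I$. Since $\langle A_p\rangle e\ge c_0h^2e$, we may take $v=e$ and $E=2db_0^2/(\mu_0c_0)$. Finally, $n\le h^{-d}$ and $\operatorname{cond}(S)\le(\mu_0h^2)^{-1}$. Apply Theorem 9. □

**Remark 16.** No smoothness of the coefficients, the domain or the switching sets is required. These problems can also lie outside the theory of [5]. For $\ell=2$, its hypotheses imply that some nonsingular M-matrix lies below both $\langle A_1\rangle$ and $\langle A_2\rangle$. Take the full grid, $\mu=1$, $c_p=c_0$, and opposite drifts of size $b_0>0$ along one axis. The entrywise minimum of $A_1$ and $A_2$ then has the eigenvalue

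$$4d\sin^2(\pi h/2)+hb_0(1-2\cos\pi h)+c_0h^2,$$

which is negative for small $h$. Hence no such M-matrix exists.

Finally, we return to Example 12 of [5]. There $d=2$, the grid is full, and

$$A_1=I_m\otimes\operatorname{tridiag}(-1,5,-1),\qquad A_2=\mathcal L.$$

The two-step modulus-based SOR (TMSOR) method of [5] uses a positive diagonal matrix $\Omega$, the splitting matrices $D_{A_p}/\alpha-L_{A_p}$, and their transposes. Its reported iteration counts are small for the data tested there. In the worst case, however, no choice of its parameters improves the order $h^{-2}$.

**Proposition 17.** *For these matrices, Method 1 with $S=A_2$ and (17) satisfies (11) with $\sigma=h$ for all $q_1,q_2$. For $q_1=e-A_1e$ and $q_2=-A_2e$, the TMSOR iteration is affine near its fixed point. Its iteration matrix there has spectral radius at least $1-2\pi^2h^2$ for every $\alpha>0$ and every positive diagonal $\Omega$.*

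**Proof.** The first statement follows from Corollary 8 and Lemma 14.

For the given vectors, $z^*=e$, $w_1=e$ and $w_2=0$. Near the fixed point, all arguments of absolute values in Equation (7) of [5] are therefore positive. The two half-steps have the iteration matrices $I-M^{-1}A_2$ and $I-M^{-T}A_2$, where

$$M=\tfrac14\big(2\Omega+(D_{A_1}+D_{A_2})/\alpha-L_{A_1}-L_{A_2}\big).$$

Their product has spectral radius $\rho=\|I-M^{-1}A_2\|_{A_2}^2$.

Let $c=\cos\pi h\ge0$. Let $\phi$ be the unit vector with entries proportional to $\sin(i\pi h)\sin(j\pi h)$, and let $\psi_{(i,j)}=(-1)^{i+j}\phi_{(i,j)}$. The quadratic forms of $L_{A_1}$ and $L_{A_2}$ equal $c$ and $2c$ at $\phi$, and change sign at $\psi$. Thus

$$\phi^TA_2\phi=4-4c,\qquad\psi^TA_2\psi=4+4c,\qquad\phi^TM\phi=\psi^TM\psi-\tfrac32c.$$

We apply (9) with $F=M$ and $S=A_2$. If $2\psi^TM\psi\le4+4c$, then taking $f=\psi$ gives $\rho\ge1$. Otherwise $\phi^TM\phi>2$. In this case take $f=\phi$. By the Cauchy–Schwarz inequality,

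$$1-\rho\le\frac{2\phi^TM\phi}{\|M\phi\|_{A_2^{-1}}^2}\le\frac{2\,\phi^TA_2\phi}{\phi^TM\phi}\le4-4c\le2\pi^2h^2.\qquad\square$$

## 5. Concluding Remarks

Two-step splitting with momentum improves the order of the iteration count for VLCPs that are close to a symmetric reference matrix, although their active matrices are nonsymmetric and change from sweep to sweep. The entrywise ordering conditions are replaced by the row-wise quadratic condition (3). The cost of violating it is a factor $1+E$ and a logarithm.

Theorem 9 applies to every VLCP with $H_+$ row-representative matrices, but it gives acceleration only when $E$ is small enough. It gives no gain for general Markov decision processes, or when the control changes the anisotropy of the diffusion by a fixed amount. Theorem 13 shows that the first limitation is unavoidable for local methods. We do not claim that the exponent in Theorem 15 is optimal, and the constants have not been optimised. Acceleration to order $h^{-1/2}$ with controlled anisotropic diffusion is not settled here.
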